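# Matrix square roots and the limits of residual-based tests for the error distribution in multivariate time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Zhu, Gong and Li (2020) test the error distribution of a multivariate time series model by the kernelized Stein discrepancy (KSD). They assume that the fourth moments of the initial value effects are summable, and their null theory keeps fewer than $\sqrt n$ of the $n$ residuals. We determine how far this can be improved, for smooth positive null densities with four moments. Suppose that the dimension is at least two, the model uses the symmetric square root of the conditional covariance, and the null density is not spherical. Then an effective sample size of $\sqrt n$ is the best that any statistic of the residuals can guarantee. For each such statistic we construct a parameter-free model in which, along a subsequence, no critical value gives power against prescribed rotations of the null with KSD $o(n^{-1/2})$. A random subsample attains this boundary. The boundary falls to $n^{-1}$ for spherical null densities, for the Cholesky root, and for a corrected statistic that also uses the fitted covariances. If the null density has no continuous rotational symmetry, the Cholesky root is, up to orthogonal changes of coordinates, the only smooth root that escapes the lower bound.

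*Keywords and phrases*: Cholesky root; Detection boundary; Initial values; Kernelized Stein discrepancy; Multivariate time series model; Residual-based test.

## 1 Introduction

Let $\{Y_t\}$ be a stationary series in $\mathbb R^d$ generated by
$$Y_t=M(I_{t-1};\theta_0)+L\big(C(I_{t-1};\theta_0)\big)\eta_t.\tag{1.1}$$
Here $I_t=(Y_t,Y_{t-1},\dots)$, the functions $M$ and $C$ are known and measurable, $C$ is positive definite, and $\theta_0$ is an interior point of a compact set $\Theta\subset\mathbb R^q$. The error $\eta_t$ is independent of $\mathcal F_{t-1}=\sigma(I_{t-1})$, and its density $p$ has mean zero and covariance $\mathrm I_d$. The map $L$ is a matrix square root, so that $L(C)L(C)^\top=C$. The usual choice is the symmetric root $C^{1/2}$. Given $Y_1,\dots,Y_n$, we wish to test
$$H_0:p=p_0\quad\text{versus}\quad H_1:p\ne p_0.\tag{1.2}$$

Tests of (1.2) are normally computed from residuals, which differ from the errors for two reasons. The first is the estimation of $\theta_0$, and it is well understood. Bontemps and Meddahi (2005, 2012) removed its effect by using orthogonal moments, and Bai and Chen (2008) did so by a martingale transformation. For kernel tests with independent data, Escanciano (2024) introduced orthogonal kernels, and Brück et al. (2025) and Huang and Niu (2025) obtained limits and bootstrap methods for the KSD with estimated parameters.

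The second reason is that $Y_0,Y_{-1},\dots$ must be replaced by initial values. This effect is usually handled by assumption. Henze et al. (2019), who tested multivariate normality, required it to decay geometrically. Wang et al. (2021), who tested independence, required its third powers to be summable. Luo et al. (2020) required only summable fourth moments, and they allowed general null densities such as the skew-normal. Their KSD statistic uses $n_0\asymp n^{1-\varepsilon}$ residuals with $\varepsilon>1/2$. They left $\varepsilon\le1/2$ open and suggested that the restriction matters only in theory. We know of no earlier lower bound for this problem.

This paper shows that, under their assumption, $1/2$ can be a true barrier for every statistic of the residuals. Whether it is a barrier depends on the square root. The table gives the order of the KSD $\mathbb S(p,p_0)$ above which alternatives can be detected in all models satisfying the assumptions of Section 3 with $r=4$.

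| Root and null density | Residuals only | Residuals and fitted covariances |
|---|---|---|
| Symmetric root, $d\ge2$, $p_0$ not spherical | $n^{-1/2}$ | $n^{-1}$ |
| Symmetric root, $d=1$ or $p_0$ spherical | $n^{-1}$ | $n^{-1}$ |
| Cholesky root, any $p_0$ | $n^{-1}$ | $n^{-1}$ |

The main result is the lower bound in the first entry. It arises because two errors in a symmetric root, made at different covariance matrices, can average to a rotation. A rotation preserves mean zero and identity covariance, so the residuals imitate a legitimate alternative. The bound allows critical values that depend on the model, and hence the parametric bootstrap does not avoid it. It is a worst-case statement and holds along a subsequence. It does not concern models whose initial effects decay geometrically.

Several tools come from earlier work. Our models are threshold volatility models in the spirit of Gouriéroux and Monfort (1992). Lemma A.3 is an elementary relative of the results on permutation mixtures in Han and Niles-Weed (2024), and its proof uses a representation familiar from adaptive designs (Melfi and Page, 2000). The corrected statistic follows the orthogonality principle mentioned above, with Le Cam's discretization as in Kreiss (1987). The group-theoretic step in Proposition 2.1 belongs to the theory of homogeneous cones (Vinberg, 1963).

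Section 2 introduces the square roots and the statistics. Section 3 gives the lower bound, the matching upper bounds and the critical values. Section 4 concludes, and the Appendices contain the proofs.

## 2 KSD-based test statistics

### 2.1 Preliminaries on the KSD

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert norms, and $K$ for a generic constant. Let $s=\nabla\log p_0$. Let $k(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}$ with $\sigma>0$ fixed, and let $\mathcal H$ be its reproducing kernel Hilbert space. Put
$$\xi(x)=s(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H^d,\qquad u(x,x')=\langle\xi(x),\xi(x')\rangle.$$

**DEFINITION 2.1** (Liu et al., 2016; Chwialkowski et al., 2016). The KSD is
$$\mathbb S(p,p_0)=Eu(\eta,\eta')=\|E\xi(\eta)\|^2,$$
where $\eta$ and $\eta'$ are independent with density $p$.

Stein's identity gives $E\xi(\eta)=0$ under $H_0$. Note that $\mathbb S$ is a squared distance, so its parametric order is $n^{-1}$.

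### 2.2 Preliminaries on matrix square roots

Let $\mathcal P$ be the cone of positive definite $d\times d$ matrices. A *root* is a twice continuously differentiable map $L:\mathcal P\to\mathbb R^{d\times d}$ with $L(C)L(C)^\top=C$. For $C\in\mathcal P$ and symmetric $D$, define
$$B_C(D)=\frac{d}{d\tau}\Big|_{\tau=0}L(C)^{-1}L\big(C+\tau L(C)DL(C)^\top\big).$$
This is the first-order distortion of a residual when the fitted covariance $C$ has relative error $D$. It is linear in $D$ and satisfies $B_C(D)+B_C(D)^\top=D$. Hence $B_C(D)-B_{C'}(D)$ is always skew-symmetric.

Let $\mathcal K$ be the linear space of skew-symmetric matrices $G$ such that $s(x)^\top Gx=0$ for all $x$. Equivalently, all the rotations $e^{\phi G}$, $\phi\in\mathbb R$, preserve $p_0$.

**DEFINITION 2.2.** The root $L$ is *compatible* with $p_0$ if $B_C(D)-B_{C'}(D)\in\mathcal K$ for all $C,C'\in\mathcal P$ and all symmetric $D$.

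**EXAMPLE 2.1.** Let $d=2$ and use the symmetric root. Suppose that the fitted root is $L_+=\mathrm{diag}(1,2)$ half of the time and $L_-=\mathrm{diag}(2,1)$ otherwise. Suppose that the true root has the same diagonal, with off-diagonal entries $\tau$ and $-\tau$, respectively. The residual is then $A_\pm\eta_t$, where
$$A_+=\begin{pmatrix}1&\tau\\ \tau/2&1\end{pmatrix},\qquad A_-=\begin{pmatrix}1&-\tau/2\\ -\tau&1\end{pmatrix},\qquad \frac{A_++A_-}2=\begin{pmatrix}1&\tau/4\\ -\tau/4&1\end{pmatrix}.$$
To first order, the pooled residuals are errors rotated through the angle $\tau/4$.

Let $\mathrm{chol}(C)$ denote the lower triangular root with positive diagonal.

**PROPOSITION 2.1.** *(i) The symmetric root is compatible with $p_0$ if and only if $d=1$ or $p_0$ is spherical. For this root, $B=B_C(D)$ is the solution of $C^{1/2}B+BC^{1/2}=DC^{1/2}$.*

*(ii) The map $B_C$ is free of $C$ if and only if $L(C)=P\,\mathrm{chol}(P^\top CP)\,Q$ for fixed orthogonal matrices $P$ and $Q$. These roots are compatible with every $p_0$. If $\mathcal K=\{0\}$, no other root is compatible with $p_0$.*

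Thus the symmetric root is compatible with the normal and Student densities. For $d\ge2$, it is not compatible with a skew-normal density of nonzero skewness.

### 2.3 The test statistics

Let $\widehat I_t$ be $I_t$ with the unobserved entries replaced by given constants. Put
$$g_t(\theta)=L\big(C(I_{t-1};\theta)\big)^{-1}\big(Y_t-M(I_{t-1};\theta)\big),$$
and define $\widehat g_t(\theta)$ in the same way from $\widehat I_{t-1}$. The initial value effect is $\widehat R_t(\theta)=\widehat g_t(\theta)-g_t(\theta)$. For an estimator $\widehat\theta_n$, write
$$\widehat\eta_t=\widehat g_t(\widehat\theta_n),\qquad \widehat C_t=C(\widehat I_{t-1};\widehat\theta_n),\qquad C_t=C(I_{t-1};\theta_0).$$

**DEFINITION 2.3.** A *residual statistic* $T_n$ is a real Borel function of $\widehat\eta_1,\dots,\widehat\eta_n$ and an independent uniform variable. The function may depend on $n$, $p_0$ and $L$, but not on $M$ or $C$.

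This class allows any subsampling, restandardization or bandwidth selection based on the residuals. We shall use three particular statistics.

For the first, draw a subset $\mathcal J\subset\{1,\dots,n\}$ of size $n_0$ uniformly at random, independently of the data, and set
$$\widehat{\mathbb S}=\frac1{n_0(n_0-1)}\sum_{i,j\in\mathcal J,\ i\ne j}u(\widehat\eta_i,\widehat\eta_j).$$
This is the statistic of Luo et al. (2020), except that they take the last $n_0$ residuals.

The second uses all the residuals, after a correction. Round $\widehat\theta_n$ to the grid $n^{-1/2}\mathbb Z^q$, and set
$$\bar b=\frac1n\sum_{t=1}^n\widehat\eta_t,\qquad \bar B=\frac1n\sum_{t=1}^nB_{\widehat C_t}(\widehat\eta_t\widehat\eta_t^\top-\mathrm I_d),\tag{2.1}$$
$$\widetilde\eta_t=\widehat\eta_t-\bar b-\bar B\widehat\eta_t,\qquad \widetilde{\mathbb S}=\frac1{n^2}\sum_{i,j=1}^nu(\widetilde\eta_i,\widetilde\eta_j).\tag{2.2}$$
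It is not a residual statistic in general, because $\bar B$ involves $\widehat C_t$.

The third, $\widetilde{\mathbb S}^\circ$, is obtained by using $B_{\mathrm I_d}$ instead of $B_{\widehat C_t}$ in (2.1). It is a residual statistic.

## 3 Asymptotic theory

### 3.1 Technical assumptions

Fix $r\in(2,4]$.

**ASSUMPTION 3.1.** The process $Y_t$ is strictly stationary and ergodic, and $E\|\eta_t\|^4<\infty$.

**ASSUMPTION 3.2.** The function $g_t$ is continuously differentiable, $E\sup_\theta\|\nabla_\theta g_t(\theta)\|^2<\infty$, and $\sqrt n(\widehat\theta_n-\theta_0)=O_p(1)$.

**ASSUMPTION 3.3.** $\sum_{t\ge1}E\sup_\theta\|\widehat R_t(\theta)\|^r<\infty$.

**ASSUMPTION 3.4.** The density $p_0$ is positive on $\mathbb R^d$, with mean zero, covariance $\mathrm I_d$ and four moments. Its score $s$ has bounded continuous derivatives of orders one and two.

**ASSUMPTION 3.5.** For all values $C,C'$ of the covariance function and all symmetric $D$, the matrix $A=L(C)^{-1}L(C')$ satisfies
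$$\|B_C(D)\|\le K\|D\|,\qquad \|A-\mathrm I_d-B_C(AA^\top-\mathrm I_d)\|\le K\|A-\mathrm I_d\|^2.$$

For $r=4$ and positive $p_0$, Assumptions 3.1–3.4 follow from those of Luo et al. (2020). Assumption 3.5 always holds for the symmetric and Cholesky roots; see Appendix A.1. By Taylor's theorem, it holds for any root if the covariance function takes values in a compact subset of $\mathcal P$.

To study local power, we fix the model and $\theta_0$ and let the error density $p^{(n)}$ vary with $n$. We call $p^{(n)}$ *admissible* if Assumptions 3.1–3.3 hold along the sequence, with the two moments and the series bounded in $n$.

### 3.2 The lower bound

For a skew-symmetric matrix $G$, let $p_\phi(x)=p_0(e^{-\phi G}x)$. This density has mean zero and identity covariance. Let $P_\phi$ denote probability when the errors have density $p_\phi$, and let $\widehat F_n$ be the empirical distribution of the residuals.

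**THEOREM 3.1.** *Suppose Assumption 3.4 holds and $L$ is not compatible with $p_0$. Then there is a skew-symmetric $G$ such that $\mathbb S(p_\phi,p_0)/\phi^2$ has a positive finite limit as $\phi\to0$, and the following holds.*

*Let $\phi_n\in(0,1]$ satisfy $\phi_n=o(n^{-1/r})$, and let $T_n$ be any sequence of residual statistics. There exist an infinite set $\mathcal N$ of sample sizes and a model (1.1), with $M=0$, no unknown parameter and zero initial values, such that:*

*(i) The covariance function takes values in a compact subset of $\mathcal P$. For each $|\phi|\le1$, the model with error density $p_\phi$ has a stationary solution, which is unique in law and ergodic. Moreover, $\|\widehat R_t\|\le c_t\|\eta_t\|$ for nonincreasing constants $c_t$ with $\sum_tc_t^r<\infty$. In particular, Assumptions 3.1–3.5 hold and $p_{\phi_n}$ is admissible.*

*(ii) The total variation distance between the laws of $\widehat F_n$ under $P_0$ and $P_{\phi_n}$ tends to zero along $\mathcal N$.*

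*(iii) $\sup_{c\in\mathbb R}|P_{\phi_n}(T_n>c)-P_0(T_n>c)|\to0$ along $\mathcal N$.*

By (ii), a single model defeats all symmetric functions of the residuals, including those designed with full knowledge of that model. Part (iii) covers statistics that use the time order. There the model has to depend on $T_n$, because the ordered residuals and the model together determine the data. The supremum in (iii) includes the parametric bootstrap critical value, which is independent of the data when there is no unknown parameter.

Take $r=4$ and $0\le\varepsilon<1/2$, and let $\phi_n=n^{-a}$ with $1/4<a<(1-\varepsilon)/2$. Then $n^{1-\varepsilon}\mathbb S(p_{\phi_n},p_0)\to\infty$, so the KSD test applied to $n^{1-\varepsilon}$ true errors would be consistent against $p_{\phi_n}$. Theorem 3.1 says that no statistic of all $n$ residuals can match this in every model.

### 3.3 Asymptotics of $\widehat{\mathbb S}$ and $\widetilde{\mathbb S}$

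The next theorem shows that the lower bound is sharp. Let $\lambda_m$ be the eigenvalues of the kernel $u$ in $L^2(p_0)$, and let $\mathcal Z_m$ be independent standard normal variables.

**THEOREM 3.2.** *Suppose Assumptions 3.1–3.4 hold, $n_0\to\infty$ and $n_0=O(n^{2/r})$. Then, under $H_0$,*
$$n_0\widehat{\mathbb S}\xrightarrow{d}\sum_m\lambda_m(\mathcal Z_m^2-1).$$
*Along any admissible sequence with $n_0\mathbb S(p^{(n)},p_0)\to\infty$, we have $n_0\widehat{\mathbb S}\to\infty$ in probability.*

For an incompatible root, the detection boundary of residual statistics is therefore $\mathbb S\asymp n^{-2/r}$. When $r=4$, it is attained at the endpoint $\varepsilon=1/2$.

We draw $\mathcal J$ at random because Assumption 3.3 alone does not protect the last $n_0$ residuals. To see this, take standard normal errors, $C=\mathrm I_d$, zero initial values and a unit vector $e$. Let $b_i$ be the value of $n_0\asymp n^{1-\varepsilon}$ at $n=2^i$, where $0<\varepsilon<1$. Summing over large $i$, set
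$$M(I_{t-1})=e\sum_ib_i^{-1/3}\,\mathbf 1\{Y_{t-2^i}=0,\ Y_{t-2^i+b_i}\ne0\}.$$
Then $Y_t=\eta_t$ is a stationary solution, and $\sum_t\|\widehat R_t\|^4=\sum_ib_i^{-1/3}<\infty$. At $n=2^i$, the last $n_0$ residuals are all shifted by $-n_0^{-1/3}e$, so their normalized KSD statistic diverges. Theorem 3.1 of Luo et al. (2020) thus needs a proviso that excludes such bursts. Our lower bound does not rely on bursts, since its constants $c_t$ are monotone.

The loss of efficiency disappears once the fitted covariances are used.

**THEOREM 3.3.** *Suppose Assumptions 3.1–3.5 hold.*

*(i) Along any admissible sequence, $\widetilde{\mathbb S}^{1/2}=\mathbb S(p^{(n)},p_0)^{1/2}+O_p(n^{-1/2})$.*

*(ii) Under $H_0$, $n\widetilde{\mathbb S}\xrightarrow{d}\sum_m\mu_m\mathcal Z_m^2$. The $\mu_m$ are the eigenvalues of the covariance operator of $\zeta(\eta_t,C_t)$, defined in (A.9), and they are not all zero.*

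*(iii) If $L$ is compatible with $p_0$, then (i) and (ii) also hold for $\widetilde{\mathbb S}^\circ$, and the $\mu_m$ depend only on $p_0$, $L$ and $\sigma$.*

The order $n^{-1}$ cannot be improved even when the errors are observed. Indeed, take a smooth standardized $p\ne p_0$ with $p/p_0$ bounded. The mixture $(1-\phi)p_0+\phi p$ has KSD $\phi^2\mathbb S(p,p_0)$, and its Hellinger distance from $p_0$ is $O(\phi)$.

Theorem 3.3 applies to the model of Theorem 3.1. In that model, if $n^{-1/2}\ll\phi_n\ll n^{-1/r}$, the data separate $p_{\phi_n}$ from $p_0$ with error probabilities tending to zero. Along $\mathcal N$, the residual empirical distribution does no better than guessing.

### 3.4 The computation of critical values

The limits for $\widehat{\mathbb S}$ and, in the compatible case, for $\widetilde{\mathbb S}^\circ$ are free of the model. They can be simulated from independent draws from $p_0$. For $\widetilde{\mathbb S}$, we use the following method, which needs no refitting.

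Step 1. Draw independent $\eta_1^*,\dots,\eta_n^*$ from $p_0$.

Step 2. Compute $\widetilde{\mathbb S}^*$ from (2.1)–(2.2), with $\eta_t^*$ in place of $\widehat\eta_t$ and with $\widehat C_t$ unchanged.

Step 3. Let $c_\alpha^*$ be the upper $\alpha$ quantile of $n\widetilde{\mathbb S}^*$ given the data. It can be approximated by repeating Steps 1–2.

**THEOREM 3.4.** *Suppose Assumptions 3.1–3.5 hold and $0<\alpha<1$. Then $P(n\widetilde{\mathbb S}>c_\alpha^*)$ tends to $\alpha$ under $H_0$. It tends to one along any admissible sequence with $n\mathbb S(p^{(n)},p_0)\to\infty$.*

## 4 Concluding remarks

Suppose that the initial value effects are only known to have summable $r$th moments, with $2<r\le4$. Under the regularity conditions above, residual statistics then have one of two detection boundaries. The boundary is $n^{-1}$ if the root is compatible with the null density, and $n^{-2/r}$ otherwise. The skew-normal test of Luo et al. (2020), with the symmetric root and $d\ge2$, falls in the second case. Its effective sample size cannot be raised above $\sqrt n$ by changing the kernel, the subsample or the critical value.

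The correction (2.1) restores the parametric order for the same hypothesis. Specifying the model with the Cholesky root also does so, but for a non-spherical $p_0$ this changes the hypothesis being tested. All our results are asymptotic, and we have not examined finite-sample performance.

## Appendices

### A.1 Proof of Proposition 2.1

(i) For the symmetric root, $B=B_C(D)$ is determined by two conditions: $C^{1/2}B$ is symmetric, and $B+B^\top=D$. These give the stated equation. In an orthonormal basis where $C^{1/2}=\mathrm{diag}(l_1,\dots,l_d)$, the solution is
$$B_{ij}=\frac{l_j}{l_i+l_j}D_{ij}.$$
For $D=e_ie_j^\top+e_je_i^\top$ with $i\neq j$, it follows that
$$B_C(D)-B_{\mathrm I_d}(D)=\frac{l_j-l_i}{2(l_i+l_j)}(e_ie_j^\top-e_je_i^\top).$$
These matrices span all skew-symmetric matrices. Compatibility therefore means that $p_0$ is invariant under all rotations, which proves (i).

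(ii) Let $\mathfrak b$ be the space of lower triangular matrices. For a root of the stated form, $B_C(D)$ is the unique $B\in Q^\top\mathfrak bQ$ with $B+B^\top=D$. It is thus free of $C$.

Conversely, suppose $B_C$ is free of $C$, and let $\mathfrak h$ be its range. This space has dimension $d(d+1)/2$ and contains no nonzero skew-symmetric matrix. In linear coordinates on $\mathcal P$, the matrices $X_i=L^{-1}\partial_iL$ span $\mathfrak h$ at every point. Since
$$X_iX_j-X_jX_i=\partial_jX_i-\partial_iX_j\in\mathfrak h,$$
$\mathfrak h$ is a Lie algebra. Let $\mathsf H$ be the corresponding connected matrix group. The matrix $W=L(\mathrm I_d)$ is orthogonal, and integration along paths gives $W^\top L(C)\in\mathsf H$ for all $C$. Hence every positive definite matrix equals $TT^\top$ for some $T\in\mathsf H$.

We use three standard facts (Knapp, 2002).

- A non-solvable real Lie algebra has a nonzero semisimple subalgebra.
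- A nonzero semisimple algebra of real matrices contains an $X\ne0$ for which $\{e^{\tau X}:\tau\in\mathbb R\}$ is bounded. Any nonzero element of the compact part of a Cartan decomposition will do.
- A solvable algebra of complex matrices preserves a complete flag.

If $\mathfrak h$ were not solvable, it would contain such an $X$. Averaging over the compact closure of $\{e^{\tau X}\}$ gives $\Sigma\in\mathcal P$ with $X\Sigma+\Sigma X^\top=0$. Write $\Sigma=TT^\top$ with $T\in\mathsf H$. Then $T^{-1}XT$ is a nonzero skew-symmetric element of $\mathfrak h$, a contradiction.

So the complexification of $\mathfrak h$ preserves a complete flag, and by dimension it is the whole stabilizer of that flag. The members of the flag are then its only invariant subspaces. They are therefore stable under complex conjugation, and the flag is real. Thus $\mathfrak h=Q^\top\mathfrak bQ$ for an orthogonal $Q$. It follows that $L(C)=WQ^\top T(C)Q$, where $T(C)$ is lower triangular with positive diagonal. Taking $P=WQ^\top$ gives the stated form. The last two claims follow from Definition 2.2. ∎

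We can now check Assumption 3.5 for the symmetric and Cholesky roots. The descriptions above give $\|B_C(D)\|\le\|D\|$ and the exact identity $A-\mathrm I_d=B_C(A+A^\top-2\mathrm I_d)$. The argument of $B_C$ here differs from $AA^\top-\mathrm I_d$ by $(A-\mathrm I_d)(A-\mathrm I_d)^\top$. Hence the assumption holds with $K=1$.

### A.2 Proof of Theorem 3.1

By incompatibility, there are $C_+,C_-\in\mathcal P$ and a symmetric $D$ with $\|D\|\le1/2$ such that
$$G:=B_{C_+}(D)-B_{C_-}(D)\notin\mathcal K.$$
For $|\tau|\le1$, put
$$C_\pm(\tau)=C_\pm\pm\tau L(C_\pm)DL(C_\pm)^\top,\qquad A_\pm(\tau)=L(C_\pm)^{-1}L(C_\pm(\tau)),\qquad A_0(\tau)=\mathrm I_d.$$
Then
$$A_\pm(0)=\mathrm I_d,\qquad A_+'(0)+A_-'(0)=G.\tag{A.1}$$

Let $\mathcal C$ be the compact set of all the matrices $C_\pm(\tau)$. Let $\mathcal D$ be the set of densities of $L(C)\eta$, where $C\in\mathcal C$, $\eta\sim p_\psi$ and $|\psi|\le1$. This set is compact in $L^1$, and its members have a common positive lower bound on the unit ball.

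A *model of order $m\ge1$* has $M=0$ and $C_t=\Gamma(Y_{t-1},\dots,Y_{t-m})$, where $\Gamma$ is Borel with values in $\mathcal C$. Its residuals use zero initial values. Distances between laws are in total variation, $d_{TV}$, unless stated otherwise. We also use $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Recall that $d_{TV}\le d_H$ and that $d_H^2$ is subadditive over products.

We need four lemmas. The last one is the main step.

**LEMMA A.1.** *Let $A_i(\tau)$ be finitely many twice continuously differentiable matrix curves with $A_i(0)=\mathrm I_d$, and let $a_i$ be probability weights. Let $f_\tau$ be the corresponding mixture of the densities of $A_i(\tau)\eta$, where $\eta\sim p_0$. Put $\dot A=\sum_ia_iA_i'(0)$. Then, in $L^2(\mathbb R^d)$,*
$$\sqrt{f_\tau}=\sqrt{p_0}-\frac\tau2\big\{\mathrm{tr}\,\dot A+s(x)^\top\dot Ax\big\}\sqrt{p_0}+O(\tau^2).$$

**LEMMA A.2.** *A model $\Gamma$ of order $m$ has a unique stationary law for each error density $p_\psi$, $|\psi|\le1$. For every $\kappa>0$, there is an integer $w$ with the following properties for all such $\psi$.*

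*(i) If the model is run from any past given up to time $-w$, the law of $(Y_t)_{t\ge1}$ is within $\kappa$ of the stationary law.*

*(ii) Suppose a stationary solution of another model, with the same error density, satisfies $P\{C_t\ne\Gamma(Y_{t-1},\dots,Y_{t-m})\}\le\gamma$. Then its law of $(Y_1,\dots,Y_n)$ is within $\kappa+(w+n)\gamma$ of that under $\Gamma$.*

*Moreover, the stationary law of $(Y_1,\dots,Y_m)$ is continuous at $\psi=0$.*

**LEMMA A.3.** *Let $\nu_0,\nu_+,\nu_-$ be laws with $d_H(\nu_\pm,\nu_0)\le\beta$. Draw $x_1,\dots,x_n$ successively, with $x_t$ from $\nu_{z_t}$, where $z_t$ is a function of the earlier draws and of a variable drawn beforehand. Let $l,b\ge0$ be integers with $2l\le n$. Suppose that, with probability at least $1-\alpha$, each of the signs $+$ and $-$ is used between $l$ and $l+b$ times.*

*Then the law of the empirical distribution is within $2\alpha+2\beta\sqrt{2b}$ of that of $n$ independent draws, of which $l$ come from $\nu_+$, $l$ from $\nu_-$ and the rest from $\nu_0$.*

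**LEMMA A.4.** *Let $\Gamma$ be a model of order $m$, and let $\kappa,\gamma\in(0,1)$. For every sufficiently large $n$, there is a model of order $m'>m$ of the form*
$$C_t=\begin{cases}\Gamma(Y_{t-1},\dots,Y_{t-m}),&z(Y_{t-1})=0,\\ C_\pm\big(U(Y_{t-1},\dots,Y_{t-m'})\big),&z(Y_{t-1})=\pm,\end{cases}\tag{A.2}$$
*with $z(0)=0$, such that:*

*(i) $m'\sup|U|^r\le\kappa$, and $\int_{\{z\ne0\}}f\le\gamma$ for all $f\in\mathcal D$;*

*(ii) at sample size $n$, both distances in Theorem 3.1(ii)–(iii) are at most $15\kappa$.*

**Proof of Lemma A.1.** We first show that
$$E\|\eta\|^4\|s(\eta)\|^4<\infty.\tag{A.3}$$
Let $\chi$ run through smooth compactly supported functions with uniformly bounded gradients, which lie between $0$ and $(1+\|x\|^2)^{1/2}$ and converge pointwise to the latter. Put $X=E\chi^4\|s\|^4$. Since $sp_0=\nabla p_0$ and $\nabla s$ is bounded, integration by parts and Hölder's inequality give
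$$X=-E\,\mathrm{div}(\chi^4\|s\|^2s)\le KE(\chi^3\|s\|^3+\chi^4\|s\|^2)\le K\{X^{3/4}+X^{1/2}(E\chi^4)^{1/2}\}.$$
So $X$ is bounded uniformly in $\chi$, and Fatou's lemma gives (A.3).

Let $f_i=|\det A_i(\tau)|^{-1}p_0(y)$, where $y=A_i(\tau)^{-1}x$, and let primes denote derivatives in $\tau$. For small $\tau$,
$$|(\log f_i)'|\le K(1+\|y\|\|s(y)\|),\qquad |(\log f_i)''|\le K(1+\|y\|\|s(y)\|+\|y\|^2).$$
By (A.3), the integrals $\int (f_i'')^2/f_i$ and $\int(f_i')^4/f_i^3$ are bounded near $\tau=0$. By Jensen's inequality, so are the same integrals for the mixture $f=f_\tau$. Hence
$$(\sqrt f)''=\frac{f''}{2\sqrt f}-\frac{(f')^2}{4f^{3/2}}$$
is bounded in $L^2$. Taylor's formula with integral remainder and Minkowski's inequality complete the proof. ∎

**Proof of Lemma A.2.** The vector of the last $m$ observations is a Markov chain. Its $m$-step transition density is bounded below on a product of unit balls, uniformly in the starting point and in $\psi$. Doeblin's coupling gives existence, uniqueness and (i).

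For (ii), run $\Gamma$ from the past of the other solution at time $-w$, using the same errors. The two processes agree until the event in (ii) first occurs. Now apply (i) and a union bound.

Finally, start the models with errors $p_\psi$ and $p_0$ from a common past at time $-w$. This shows that their stationary laws of $(Y_1,\dots,Y_m)$ are within $2\kappa+(w+m)d_{TV}(p_\psi,p_0)$. Since $\kappa$ is arbitrary, continuity follows. ∎

**Proof of Lemma A.3.** Generate the sample by reading from three independent lists of i.i.d. variables, one list for each law. Modify the two signed lists so that their entries after position $l$ have law $\nu_0$. We can couple the $2b$ entries in positions $l+1,\dots,l+b$ so that none changes, except with probability at most $\beta\sqrt{2b}$. Hence, with probability at least $1-\alpha-\beta\sqrt{2b}$, the modified sample equals the original one and uses each sign at least $l$ times.

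In the modified sample, every draw other than the first $l$ of each sign is a fresh variable from $\nu_0$. The joint law of the draws and signs is therefore unchanged if all these draws are read in order from one common list. In this representation, suppose each sign is used at least $l$ times. Then the sample consists of the first $l$ entries of each signed list and the first $n-2l$ entries of the common list. Adding the two error probabilities proves the lemma. ∎

**Proof of Lemma A.4.** *The construction.* Take $w$ from Lemma A.2, and fix
$$J=\lceil1/\kappa\rceil,\qquad a=\min\{\gamma/2,\ \kappa/(w+m)\}.$$
For $n>w+m$, put
$$\phi=\phi_n,\qquad \delta=2\phi/a,\qquad m'=n+w+\lceil n/\kappa^2\rceil.$$
Let $\pi$ be the law of a label $(z,v)\in\{0,+,-\}\times\{0,\dots,J\}$ whose coordinates are independent, with
$$P(z=+)=P(z=-)=a/2,\qquad P(v=j)=\kappa/(nJ)\quad(1\le j\le J).$$
Choose a step function $h$ of period one that maps the uniform law on $[0,1)$ to $\pi$ and has $h(0)=(0,0)$. For a large integer $N$, label the point $y$ by $(z(y),v(y))=h(Ny^{(1)})$, where $y^{(1)}$ is its first coordinate.

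Write $(z_t,v_t)$ for the label of $Y_t$. Let $V_t$ be the most recent nonzero value among $v_{t-1},\dots,v_{t-m'}$, or zero if there is none. In (A.2), take $U=\delta V_t$. Then $m'\sup|U|^r=O(n\phi_n^r)\to0$.

We use Fejér's lemma: if $\Psi\in L^1(\mathbb R^l)$ and $F$ is bounded, Borel and of period one in each coordinate, then
$$\int\Psi(y)F(Ny)\,dy\longrightarrow\int\Psi\cdot\int_{[0,1]^l}F\qquad(N\to\infty).$$
The convergence is uniform over compact subsets of $L^1$. Thus the law of a label under any $f\in\mathcal D$ is within some $\beta_N\to0$ of $\pi$. This proves (i) for large $n$ and $N$. It also shows that any $l$ consecutive labels have a joint law within $l\beta_N$ of $\pi^{\otimes l}$, conditionally on the earlier observations.

In the rest of the proof, $\psi\in\{0,\phi\}$. We first take $n$ large and then take $N$ large.

*Step 1: freezing $V_t$.* For $1\le j\le J$, define a law $Q_{\psi,j}$ for $(x_1,\dots,x_n)$ as follows. Draw $(Y_1,\dots,Y_m)$ from the stationary law of $\Gamma$ with errors $p_\psi$. Let $(x_1,\dots,x_m)$ be its residuals under $\Gamma$, and denote their law by $\Pi_\psi$. For $m<t\le n$, generate $Y_t$ from (A.2) with $U\equiv j\delta$, and put
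$$x_t=A_{z_{t-1}}(j\delta)\eta_t.$$

Now consider the stationary solution of (A.2). Let $V$ be the last nonzero $v_t$ with $n-m'<t\le-w$, or zero if there is none. Let $\mathcal E$ be the event that
$$V\ne0,\qquad v_t=0\ \ (-w<t\le n),\qquad z_t=0\ \ (-w\le t<m).$$
Then
$$\limsup_{N\to\infty}P(\mathcal E^c)\le e^{-1/\kappa}+(n+w)\kappa/n+(w+m)a\le4\kappa.$$
Also, the limiting law of $V$ is within $\kappa$ of the uniform law on $\{1,\dots,J\}$.

On $\mathcal E$, the process follows $\Gamma$ at times $-w<t\le m$, and its first $m$ residuals are those of $\Gamma$. At times $m<t\le n$, we have $V_t=V$, whereas the value computed from zero initial values is $0$. Hence $\widehat\eta_t=A_{z_{t-1}}(V\delta)\eta_t$ at these times.

Consider the process that shares the past up to time $-w$ and all later errors, follows $\Gamma$ up to time $m$, and then follows (A.2) with $U\equiv V\delta$. On $\mathcal E$, it agrees with $Y$ up to time $n$. The variable $V$ is $\mathcal F_{-w}$-measurable. Given $\mathcal F_{-w}$, Lemma A.2(i) applies to the values of this process at times $1,\dots,m$. Therefore
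$$\limsup_{N\to\infty}d_{TV}\Big(\text{law of }(\widehat\eta_1,\dots,\widehat\eta_n),\ \frac1J\sum_{j=1}^JQ_{\psi,j}\Big)\le6\kappa.\tag{A.4}$$

*Step 2: independent signs produce a rotation.* Define $Q_{\psi,j}^*$ like $Q_{\psi,j}$, but draw $z_m,\dots,z_{n-1}$ from the first marginal of $\pi$, independently of each other and of everything else. Then
$$Q_{\psi,j}^*=\Pi_\psi\otimes f_{\psi,j}^{\otimes(n-m)},$$
where $f_{\psi,j}$ is the density of $A_z(j\delta)\eta$ with $\eta\sim p_\psi$ independent of $z$. This law does not depend on $N$.

Write $\psi=\iota\phi$ with $\iota\in\{0,1\}$. By (A.1), the curves $\tau\mapsto A_z(2j\tau/a)e^{\iota\tau G}$, with weights $1-a,a/2,a/2$, have mean derivative $(j+\iota)G$ at zero. The single curve $e^{(j+\iota)\tau G}$ has the same derivative. Lemma A.1 at $\tau=\phi$ gives
$$d_H(f_{\psi,j},p_{(j+\iota)\phi})=O(\phi^2).$$
Since $r\le4$, we have $n\phi^4\to0$. Also $d_{TV}(\Pi_\phi,\Pi_0)\to0$ by Lemma A.2. Hence $Q_{\psi,j}^*$ is within $o(1)$ of $\Pi_0\otimes p_{(j+\iota)\phi}^{\otimes(n-m)}$. The lists of these laws for $\iota=0$ and $\iota=1$ have $J-1$ terms in common. Thus, as $n\to\infty$,
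$$d_{TV}\Big(\frac1J\sum_jQ_{0,j}^*,\ \frac1J\sum_jQ_{\phi,j}^*\Big)\le\kappa+o(1).\tag{A.5}$$

*Step 3: the empirical distribution.* Condition on $Y_1,\dots,Y_m$, and let $\nu_z$ be the law of $A_z(j\delta)\eta$ with $\eta\sim p_\psi$. Lemma A.1 gives $d_H(\nu_\pm,\nu_0)=O(\phi)$. Under $Q_{\psi,j}$, each later $Y_t$ is a function of $x_t$ and the earlier observations, and hence so is $z_t$. Thus Lemma A.3 applies to $x_{m+1},\dots,x_n$ under both $Q_{\psi,j}$ and $Q_{\psi,j}^*$.

Take $N$ so large that $n\beta_N\le1/n$. Under both laws, each sign is then used $(n-m)a/2+O_p(\sqrt n)$ times, uniformly in the conditioning values. Since $\phi^2=o(n^{-1/2})$, we can choose integers $b=b_n$ with
$$b/\sqrt n\to\infty,\qquad b/n\to0,\qquad b\phi^2\to0.$$
Apply Lemma A.3 with $l=\lfloor\{(n-m)a-b\}/2\rfloor$. The reference law is the same in both cases. So the laws of the empirical distribution of $x_1,\dots,x_n$ under $Q_{\psi,j}$ and $Q_{\psi,j}^*$ are within $o(1)$ as $n\to\infty$, uniformly over these $N$.

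*Step 4: the statistic $T_n$.* Fix $n$ and a bounded Borel function $F$. Summing over $\mathbf z=(z_m,\dots,z_{n-1})$, we have
$$\int F\,dQ_{\psi,j}=\sum_{\mathbf z}\int\Psi_{\mathbf z}(y_1,\dots,y_n)\prod_{t=m}^{n-1}\mathbf 1\{z(y_t)=z_t\}\,dy.$$
Here $\Psi_{\mathbf z}$ is $F(x_1,\dots,x_n)$ times the density of the observations when the signs are prescribed to be $\mathbf z$. It is integrable and does not depend on $N$. By Fejér's lemma, the sum tends to $\int F\,dQ_{\psi,j}^*$ as $N\to\infty$.

Consequently, the distribution function of $T_n$ under $Q_{\psi,j}$ and its left limits converge at every point to those under $Q_{\psi,j}^*$. By monotonicity, the convergence is uniform.

Now combine (A.4), for both values of $\psi$, with (A.5). Using Step 3 for $\widehat F_n$ and Step 4 for $T_n$, each distance is at most $13\kappa$ plus terms that are arbitrarily small for large $n$ and then large $N$. This proves (ii). ∎

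**Proof of Theorem 3.1.** *The size of the KSD.* By Assumption 3.4, $\xi$ is twice continuously differentiable, and
$$\|\xi(x)\|+\|\nabla\xi(x)\|+\|\nabla^2\xi(x)\|\le K(1+\|x\|).\tag{A.6}$$
For $\eta\sim p_0$, it follows that $E\xi(e^{\phi G}\eta)=\phi E[\nabla\xi(\eta)G\eta]+O(\phi^2)$. Note that $\xi(x)(y)p_0(x)=\nabla_x\{k(x,y)p_0(x)\}$. For any skew-symmetric $G$, two integrations by parts give
$$E[\nabla\xi(\eta)G\eta](y)=\int k(x,y)\,\nabla_x\{s(x)^\top Gx\}\,p_0(x)\,dx.\tag{A.7}$$
Gaussian convolution is injective on $L^1$, and $s(x)^\top Gx$ vanishes at $x=0$. So (A.7) is identically zero if and only if $G\in\mathcal K$. This proves the first claim.

*The model.* Start with the model $\Gamma_0\equiv C_+$ of order one, and with $\gamma_1=1/2$. At stage $i\ge1$, apply Lemma A.4 to $\Gamma_{i-1}$ with $\kappa=2^{-i}$, $\gamma=\gamma_i$ and a sample size $n_i$ larger than all earlier ones. Call the result $\Gamma_i$, with order $m_i$ and functions $z^{(i)}$ and $U_i$. Take $w_i$ from Lemma A.2 for $\Gamma_i$ and $2^{-i}$, and put
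$$\gamma_{i+1}=\min\{\gamma_i/2,\ 2^{-i-1}/(w_i+n_i)\}.$$

The sets $Z_i=\bigcup_{j>i}\{z^{(j)}\ne0\}$ do not contain $0$, and $\int_{Z_i}f\le2^{-i}/(w_i+n_i)$ for all $f\in\mathcal D$. If $Y_{t-1}\notin Z_i$, all the models $\Gamma_j$ with $j\ge i$ give the same covariance at time $t$. Define $\Gamma_\infty$ to be this common value, and to be $C_+$ if $Y_{t-1}\in\bigcap_iZ_i$. We take $\Gamma_\infty$ as our model, and $\mathcal N=\{n_1,n_2,\dots\}$.

*Stationarity.* Fix $|\psi|\le1$, and let $P^i$ be the stationary law of $\Gamma_i$ with errors $p_\psi$. For $i<j\le\infty$, Lemma A.2(ii) shows that any stationary solution of $\Gamma_j$ satisfies
$$d_{TV}\big(\text{law of }(Y_1,\dots,Y_{n_i}),\ \text{its law under }P^i\big)\le2^{1-i}.\tag{A.8}$$
Hence the finite-dimensional laws of $P^j$ converge in total variation to those of a stationary law $P^\infty$.

Let $F$ be an event depending on finitely many $Y_t$ with $t\le0$, and let $F'$ be a Borel set. For $i<j<\infty$,
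$$\Big|P^j\big(F\cap\{L(\Gamma_i(I_0))^{-1}Y_1\in F'\}\big)-P^j(F)\int_{F'}p_\psi\Big|\le P^j(Y_0\in Z_i)\le2^{-i}.$$
Letting $j\to\infty$ and then $i\to\infty$ shows that $P^\infty$ solves $\Gamma_\infty$. Uniqueness follows from (A.8) with $j=\infty$.

A shift-invariant event agrees almost surely with an event in $\mathcal F_t$, for every $t$. Conditioning on such an event of positive probability therefore gives another stationary solution. By uniqueness, the event has probability one. So the solution is ergodic.

*Initial values.* For $t\ge2$, the value $Y_{t-1}$ is observed. The true and fitted covariances are therefore either both $C_+$, or of the form $C_\pm(U_i)$ and $C_\pm(\widehat U_i)$ with the same sign and the same $i$. Here $\widehat U_i$ is computed from zero initial values, and $\widehat U_i=U_i$ if $t>m_i$. Thus $\|\widehat R_t\|\le c_t\|\eta_t\|$ with
$$c_t=K\sup_{i:\,m_i\ge t}\sup|U_i|,\qquad \sum_{t\ge2}c_t^r\le K^r\sum_im_i\sup|U_i|^r<\infty.$$
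A sufficiently large $c_1$ works by compactness of $\mathcal C$. This proves (i).

*The two distances.* The first $n_i$ residuals of $\Gamma_\infty$ and $\Gamma_i$ are the same function of the data, unless an observation lies in $Z_i$. That event has probability at most $2^{-i}$. By (A.8) and Lemma A.4(ii), both distances at $n=n_i$ are at most $21\cdot2^{-i}$. This proves (ii) and (iii). ∎

### A.3 The expansion of $\widetilde{\mathbb S}$

Expectations in this subsection refer to the actual error density. Define
$$\Lambda(b,B)=E[\nabla\xi(\eta)(b+B\eta)],\qquad \zeta(x,C)=\xi(x)-\Lambda\big(x,B_C(xx^\top-\mathrm I_d)\big).\tag{A.9}$$
The errors are standardized, so $E\zeta(\eta,C)=E\xi(\eta)$ for every $C$. Put $e_t=\widehat\eta_t-\eta_t$ and
$$\rho_n^2=\frac1n\Big(1+\sum_{t=1}^nE\sup_\theta\|\widehat R_t(\theta)\|^2\Big).$$
By Hölder's inequality, $\rho_n=O(n^{-1/r})$ along admissible sequences. For a fixed process, splitting off finitely many terms gives $\rho_n=o(n^{-1/r})$.

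When $\widehat\theta_n$ is near $\theta_0$,
$$\|e_t\|\le\sup_\theta\|\widehat R_t(\theta)\|+\|\widehat\theta_n-\theta_0\|\sup_\theta\|\nabla_\theta g_t(\theta)\|.\tag{A.10}$$
Since $\sum\|e_t\|^4\le(\sum\|e_t\|^2)^2$ and $n\rho_n^4=O(1)$, it follows that
$$\frac1n\sum_t\|e_t\|^2=O_p(\rho_n^2),\qquad \frac1n\sum_t\|\widehat\eta_t\|^4=O_p(1).$$
The Cauchy–Schwarz inequality then gives
$$\frac1n\sum_t\|e_t\|(1+\|\eta_t\|+\|\widehat\eta_t\|)^2=O_p(\rho_n).\tag{A.11}$$

With arbitrarily high probability, the rounded estimator lies in a deterministic set of boundedly many grid points. To prove an $O_p$ or $o_p$ bound for it, we may therefore replace it by an arbitrary deterministic sequence $\theta_n=\theta_0+O(n^{-1/2})$. We do so whenever we treat $\widetilde{\mathbb S}$ or its variants. Then $\widehat C_t$ is $\mathcal F_{t-1}$-measurable.

**LEMMA A.5.** *Suppose Assumptions 3.1–3.5 hold. Along any admissible sequence, $\|\bar b\|+\|\bar B\|=O_p(\rho_n)$ and*
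$$\frac1n\sum_t\xi(\widetilde\eta_t)=\frac1n\sum_t\zeta(\eta_t,\widehat C_t)+O_p(\rho_n^2).$$

**Proof of Lemma A.5.** By (A.11), replacing $\widehat\eta_t$ by $\eta_t$ changes $\bar b$ and $\bar B$ by $O_p(\rho_n)$. What remains are averages of martingale differences with bounded variances, and these are $O_p(n^{-1/2})$. Since $n^{-1/2}\le\rho_n$, the first claim follows.

By (A.6), (A.11) and the fourth moment bound, the linear map
$$(b,B)\mapsto\frac1n\sum_t\nabla\xi(\widehat\eta_t)(b+B\widehat\eta_t)$$
differs from $\Lambda$ by $O_p(\rho_n)$. Expand $\xi(\widetilde\eta_t)$ about $\widehat\eta_t$. The average remainder is at most $O_p(\rho_n^2)\,n^{-1}\sum_t(1+\|\widehat\eta_t\|)^3$. Hence
$$\frac1n\sum_t\xi(\widetilde\eta_t)=\frac1n\sum_t\xi(\widehat\eta_t)-\Lambda(\bar b,\bar B)+O_p(\rho_n^2)=\frac1n\sum_t\zeta(\widehat\eta_t,\widehat C_t)+O_p(\rho_n^2).$$

It remains to bound the average of $\Delta_t=\zeta(\widehat\eta_t,\widehat C_t)-\zeta(\eta_t,\widehat C_t)$. Write $\widehat\eta_t=A_t\eta_t+b_t$, where $A_t=L(\widehat C_t)^{-1}L(C_t)$ and $b_t$ are $\mathcal F_{t-1}$-measurable. Put
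$$\ell_t^2=\|A_t-\mathrm I_d\|^2+\|b_t\|^2=E(\|e_t\|^2\mid\mathcal F_{t-1}).$$
By (A.10), $n^{-1}\sum_tE\ell_t^2=O(\rho_n^2)$. By (A.6) and Assumption 3.5,
$$\|\Delta_t\|\le K(\ell_t+\ell_t^2)(1+\|\eta_t\|)^2.$$
On $\{\ell_t>1\}$, the conditional mean of $\|\Delta_t\|$ is thus at most $K\ell_t^2$. On $\{\ell_t\le1\}$, its conditional second moment is at most $K\ell_t^2$. On the latter event, Taylor's theorem and Assumption 3.5 also give
$$E\{\xi(\widehat\eta_t)-\xi(\eta_t)\mid\mathcal F_{t-1}\}=\Lambda(b_t,A_t-\mathrm I_d)+O(\ell_t^2),$$
$$E\{B_{\widehat C_t}(\widehat\eta_t\widehat\eta_t^\top-\mathrm I_d)\mid\mathcal F_{t-1}\}=B_{\widehat C_t}(A_tA_t^\top-\mathrm I_d+b_tb_t^\top)=A_t-\mathrm I_d+O(\ell_t^2).$$
Since $E(\widehat\eta_t\mid\mathcal F_{t-1})=b_t$, the first-order terms cancel, and $\|E(\Delta_t\mid\mathcal F_{t-1})\|\le K\ell_t^2$ there. Separating the martingale part on $\{\ell_t\le1\}$, we obtain
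$$E\Big\|\frac1n\sum_t\Delta_t\Big\|\le K(\rho_n^2+n^{-1/2}\rho_n)\le2K\rho_n^2.\qquad∎$$

### A.4 Proofs of Theorems 3.2–3.4

**Proof of Theorem 3.2.** We have
$$(n_0-1)\widehat{\mathbb S}=\Big\|\frac1{\sqrt{n_0}}\sum_{t\in\mathcal J}\xi(\widehat\eta_t)\Big\|^2-\frac1{n_0}\sum_{t\in\mathcal J}\|\xi(\widehat\eta_t)\|^2.$$
Given the data, the expectation of an average over $\mathcal J$ is the average over the whole sample. By Markov's inequality, (A.11) therefore holds for averages over $\mathcal J$ as well. So replacing $\widehat\eta_t$ by $\eta_t$ changes the vector inside the first norm by $O_p(\sqrt{n_0}\rho_n)$, and the last term by $O_p(\rho_n)$.

Under $H_0$, we have $\sqrt{n_0}\rho_n\to0$. The limit follows from the law of large numbers and the central limit theorem in $\mathcal H^d$, because the covariance operator of $\xi(\eta)$ has eigenvalues $\lambda_m$. Along an admissible sequence, the vector equals $\sqrt{n_0}E\xi(\eta)+O_p(1)$ and the last term is $O_p(1)$. This gives the second claim. ∎

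**Proof of Theorem 3.3.** (i) The variables $\zeta(\eta_t,\widehat C_t)-E\xi(\eta)$ are martingale differences with bounded variances. Also $\rho_n^2=O(n^{-1/2})$ and $\widetilde{\mathbb S}^{1/2}=\|n^{-1}\sum_t\xi(\widetilde\eta_t)\|$. Now apply Lemma A.5.

(ii) Under $H_0$, we have $\rho_n^2=o(n^{-1/2})$. Recall that $L(\widehat C_t)=L(C_t)A_t^{-1}$ and $n^{-1}\sum_tE\|A_t-\mathrm I_d\|^2\to0$. The law of $C_t$ does not depend on $t$, and $C\mapsto B_C$ is continuous and is bounded on the range of the covariance function. Hence $n^{-1}\sum_tE\|B_{\widehat C_t}-B_{C_t}\|^2\to0$. Lemma A.5 and orthogonality of martingale differences give
$$\frac1{\sqrt n}\sum_t\xi(\widetilde\eta_t)=\frac1{\sqrt n}\sum_t\zeta(\eta_t,C_t)+o_p(1).\tag{A.12}$$

The summands on the right are stationary, ergodic, square-integrable martingale differences. Every finite-dimensional projection of their normalized sum is therefore asymptotically normal (Billingsley, 1961). The second moment of the complementary projection does not depend on $n$, and it tends to zero as the dimension grows. This proves convergence to a Gaussian element of $\mathcal H^d$, and hence the stated limit.

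Suppose all the $\mu_m$ were zero. Then $\zeta(\cdot,C)\equiv0$ for some $C$, so $x\mapsto\xi(x)(y)$ would be a polynomial for every $y$. But $\xi(x)(y)=\{s(x)+(y-x)/\sigma^2\}k(x,y)$ tends to zero as $\|x\|\to\infty$. It would thus vanish for all $x$ and $y$, which is impossible.

(iii) Let $\bar B^\circ$ and $\widetilde\eta_t^\circ$ be the quantities used in $\widetilde{\mathbb S}^\circ$. By compatibility, $G_n=\bar B-\bar B^\circ$ belongs to $\mathcal K$. As in Lemma A.5, $G_n=O_p(\rho_n)$. Hence, uniformly in $t$,
$$\widetilde\eta_t^\circ=\widetilde\eta_t+G_n\widehat\eta_t=e^{G_n}\widetilde\eta_t+O_p(\rho_n^2)(1+\|\widehat\eta_t\|).$$
The rotation $e^{G_n}$ preserves both $p_0$ and $k$, so $u(e^{G_n}x,e^{G_n}x')=u(x,x')$. By (A.6),
$$(\widetilde{\mathbb S}^\circ)^{1/2}=\widetilde{\mathbb S}^{1/2}+O_p(\rho_n^2),$$
and (i) and (ii) carry over. Under $H_0$, (A.7) gives $\Lambda(0,G)=0$ for $G\in\mathcal K$. Therefore $\zeta(x,C)=\zeta(x,\mathrm I_d)$, and the $\mu_m$ are free of the model. ∎

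**Proof of Theorem 3.4.** Given the data, the proof of Lemma A.5 applies to the $\eta_t^*$, with $e_t=0$ and with $\Lambda$ computed under $p_0$. Hence $n\widetilde{\mathbb S}^*=O_p(1)$ along any admissible sequence, and $c_\alpha^*=O_p(1)$ by Markov's inequality. The claim about power follows from Theorem 3.3(i).

Under $H_0$, the same argument gives (A.12) for the simulated sample, with $\eta_t^*$ in place of $\eta_t$. Following Hoeffding (1952), take a second independent sequence $\eta_t^{**}$. The pairs $(\zeta(\eta_t^*,C_t),\zeta(\eta_t^{**},C_t))$ are stationary ergodic martingale differences with uncorrelated components. So the two simulated statistics converge jointly to independent copies of the limit in Theorem 3.3(ii).

It follows that the conditional distribution function of $n\widetilde{\mathbb S}^*$ converges in mean square, at each point, to the distribution function of that limit. The latter is continuous because some $\mu_m$ is positive. Hence the rejection probability tends to $\alpha$. ∎

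## REFERENCES

Bai, J. and Chen, Z. (2008). Testing multivariate distributions in GARCH models. *Journal of Econometrics* **143**, 19–36.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society* **12**, 788–792.

Bontemps, C. and Meddahi, N. (2005). Testing normality: a GMM approach. *Journal of Econometrics* **124**, 149–186.

Bontemps, C. and Meddahi, N. (2012). Testing distributional assumptions: a GMM approach. *Journal of Applied Econometrics* **27**, 978–1012.

Brück, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. In *International Conference on Machine Learning*, 2606–2615.

Escanciano, J. C. (2024). A Gaussian process approach to model checks. *Annals of Statistics* **52**, 2456–2481.

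Gouriéroux, C. and Monfort, A. (1992). Qualitative threshold ARCH models. *Journal of Econometrics* **52**, 159–199.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Henze, N., Jiménez-Gamero, M. D. and Meintanis, S. G. (2019). Characterizations of multinormality and corresponding tests of fit, including for GARCH models. *Econometric Theory* **35**, 510–546.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* **23**, 169–192.

Huang, Z. and Niu, Z. (2025). Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007.

Knapp, A. W. (2002). *Lie Groups Beyond an Introduction* (2nd edition). Birkhäuser, Boston.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Annals of Statistics* **15**, 112–133.

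Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. In *International Conference on Machine Learning*, 276–284.

Luo, D., Zhu, K., Gong, H. and Li, D. (2020). Testing error distribution by kernelized Stein discrepancy in multivariate time series models. arXiv:2008.00747.

Melfi, V. F. and Page, C. (2000). Estimation after adaptive allocation. *Journal of Statistical Planning and Inference* **87**, 353–363.

Vinberg, E. B. (1963). The theory of convex homogeneous cones. *Transactions of the Moscow Mathematical Society* **12**, 340–403.

Wang, G., Li, W. K. and Zhu, K. (2021). New HSIC-based tests for independence between two stationary multivariate time series. *Statistica Sinica* **31**, 269–300.
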